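\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sset}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}

\title{Feasibility of robust control barrier functions on maximal safe sets under matched disturbances, with gain bounds for integrator chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several robust control barrier functions (RCBFs) can make contradictory demands on a bounded input. For a disturbed double integrator between parallel bounds, a known gain condition excludes this. We treat input-affine systems of any order with matched disturbances and finitely many time-varying constraints of relative degree at least two. Suppose that the safety value function is locally Lipschitz, as it is on finite horizons, and that the input and disturbance sets satisfy a geometric condition, as do intervals, boxes and norm balls with positive net control authority. We prove that the RCBF condition of the value function is then feasible for every gain at every point of the maximal safe set, including its corners. We also consider finitely many RCBFs, all enforced at once, for a chain of $n$ integrators between parallel bounds. Affine RCBFs with a gain of order $1/\varepsilon$ cover the maximal safe set scaled by $1-\varepsilon$. For $n\ge3$ and nonzero disturbances, this order is optimal among nondegenerate RCBFs of bounded curvature.
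\end{abstract}

\section{Introduction}

Aerial vehicles, robots and other autonomous systems must keep several quantities within bounds while their actuators saturate and disturbances act on them. Control barrier functions (CBFs) turn each bound into an inequality on the input \cite{ames}, and robust CBFs (RCBFs) do so for the worst disturbance \cite{breeden23}. These inequalities need not have a common solution. The closest earlier work is that of Spiller, Isbono and Schitz \cite{spiller}. They prove that two RCBFs for a disturbed double integrator between parallel bounds are mutually feasible if the gains are equal and large enough.

Other results concern a given or specially constructed family of CBFs. Such a family can be checked on a grid \cite{tan}. Without input bounds, compatibility has been shown for parallel boundaries \cite{kim} and for box constraints on outputs with a vector relative degree \cite{cohen}. Integrator chains with bounded inputs are treated in \cite{fisher}, and least feasible gains for affine high-order CBFs of undisturbed linear systems are computed in \cite{mousavi}. In \cite{freire}, feasible RCBFs are built around a prestabilizing controller. A second approach starts from the largest safe set and uses its value function as the barrier. In discrete time this gives a valid RCBF \cite{oh}. In continuous time, feasibility is known where the value function is differentiable \cite[Proposition~3]{choi}; see also \cite{hess}. Viscosity formulations \cite{choi,hirsch} cover the other points, but they allow a different input for each generalized gradient. They therefore do not provide one input that serves all active constraints against all disturbances.

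This paper improves the theorem of \cite{spiller} in two ways. Theorem~\ref{thm:main} provides such a common input on the whole maximal safe set, with no condition on the gain. The system may be nonlinear, of any order and have several inputs, and the bounds need not be parallel. We require matched disturbances, relative degree at least two, a locally Lipschitz value function, and two assumptions on the input and disturbance sets. Given the first of these two, the second cannot be weakened. Theorem~\ref{thm:main} enforces only the barriers that are active, whereas \cite{spiller} enforces all barriers at all times. Theorem~\ref{thm:gain} treats the latter setting for $n$ integrators between parallel bounds. It gives a gain that suffices to cover the maximal safe set up to a factor $1-\varepsilon$. For $n\ge3$, it also shows that disturbances force the gain or the curvature of any nondegenerate family to grow like $1/\varepsilon$.

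Section~\ref{sec:bg} fixes the setting and recalls the theorem of \cite{spiller}. The new theorems are proved in Section~\ref{sec:main} and illustrated by altitude control in Section~\ref{sec:ex}.

\section{Background}
\label{sec:bg}

On $I=[t_0,T)$ with $T\le\infty$, let
\begin{align}
\dot x=F(t,x,u+w),\qquad F(t,x,z)=f(t,x)+g(t,x)z,
\label{eq:sys}
\end{align}
with state $x\in\R^n$, input $u\in\U$ and measurable disturbance $w\in\W$. The sets $\U,\W\subset\R^m$ are nonempty, compact and convex. The maps $f,g$ are continuous on $[t_0,\infty)\times\R^n$. They are locally Lipschitz and of at most linear growth in $x$, uniformly on bounded time intervals. The constraints are
\begin{align}
h(t,x)=\max_{1\le i\le N}h_i(t,x)\le0,\qquad\text{where}\quad \frac{\partial h_i}{\partial x}\,g\equiv0,
\label{eq:cstr}
\end{align}
and the $h_i$ are $C^1$ on $[t_0,\infty)\times\R^n$. The identity in (\ref{eq:cstr}) is what we mean by relative degree at least two. The problem is called \emph{convex} if $f$ is affine in $x$, $g$ does not depend on $x$, and each $h_i$ is convex in $x$. An \emph{admissible law} is a map $u\colon I\times\R^n\to\U$ that is locally Lipschitz in $x$ and piecewise continuous in $t$. We write $s_+=\max\{s,0\}$.

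The RCBF condition of a $C^1$ function $H_j$ with gain $\alpha_j\ge0$ is
\begin{align}
\max_{w\in\W}\dot H_j(t,x,u,w)\le-\alpha_jH_j(t,x).
\label{eq:rcbf}
\end{align}
The result to be improved reads as follows.

\begin{theorem}[{\cite[Theorem~4]{spiller}}]
\label{thm:old}
Let $\ddot x_1=u+w$ with $u\in[u_{lb},u_{ub}]$ and $|w|\le w_{\max}$. Let $h_{ub}=x_1-l(t)-L/2$ and $h_{lb}=l(t)-L/2-x_1$ with $L>0$, and suppose that $\min\{u_{ub},-u_{lb}\}\ge a_{\max}+w_{\max}+\sup|\ddot l|$ with $a_{\max}>0$. Put $H_j=h_j+|\dot h_j|\dot h_j/(2a_{\max})$ for $j\in\{ub,lb\}$. If the gains are positive and
\begin{align}
\alpha_{ub}=\alpha_{lb}\ge2w_{\max}\sqrt{\frac{2}{La_{\max}}},
\label{eq:oldgain}
\end{align}
then the two conditions (\ref{eq:rcbf}) have a common solution in $[u_{lb},u_{ub}]$ at each point of $\Sset_c^{res}(t)=\{x\mid h_{ub},h_{lb},H_{ub},H_{lb}\le0\}$. Every admissible law that selects such solutions keeps this set forward invariant.
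\end{theorem}

We will use the local viability theorem \cite[Theorem~3.3.2]{aubin} in the following form. Let $\Omega\subset\R^n$ be locally compact, and let $\Psi$ be upper semicontinuous on $\Omega$ with nonempty compact convex values. If each $\Psi(x)$ contains a $d$ with $\dist(x+\tau d,\Omega)=o(\tau)$ as $\tau\downarrow0$, then $\dot x\in\Psi(x)$ has a local solution in $\Omega$ from every point of $\Omega$.

\section{Main Results}
\label{sec:main}

We make two assumptions on the input and disturbance sets.
\begin{itemize}
\item[(A1)] $\U=\{v-w\mid v\in\V,\ w\in\W\}$ for a compact convex set $\V$.
\item[(A2)] For each $v\in\V$ there is $w_v\in\W$ such that, for all $q\in\R^m$,
\[
q^Tv=\min_{v'\in\V}q^Tv'\quad\Longrightarrow\quad q^Tw_v=\max_{w\in\W}q^Tw.
\]
\end{itemize}
The set $\V$ is the net control authority. Its use goes back to Pontryagin \cite{pontryagin}. For $m=1$, both assumptions hold with $\V=[u_{lb}+w_{\max},u_{ub}-w_{\max}]$ whenever $u_{ub}-u_{lb}>2w_{\max}$, which is weaker than the requirement of Theorem~\ref{thm:old}. They also hold if $\W=-\lambda\U$ with $0\le\lambda<1$: take $\V=(1-\lambda)\U$ and $w_v=-\lambda v/(1-\lambda)$. This covers balls in any norm. Both assumptions pass to Cartesian products, which covers boxes. Assumption (A2) fails if $\V$ is a square and $\W$ is a disc.

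Let $x_v$ solve $\dot x=F(s,x,v(s))$ with $x_v(t)=x$ and measurable $v(s)\in\V$. Define the safety value function and its sublevel sets by
\begin{gather}
H(t,x)=\inf_{v(\cdot)}\ \sup_{s\in[t,T)}h(s,x_v(s)),
\label{eq:H}\\
\Sset(t)=\{x\mid H(t,x)\le0\},\qquad \Sset^\circ(t)=\{x\mid H(t,x)<0\}.\notag
\end{gather}
Clearly $H\ge h$. The infimum is attained by weak-$*$ compactness, because $F$ is affine in $v$ and $\V$ is compact and convex. Splitting trajectories at a time $s\ge t$ gives
\begin{align}
H(t,x)=\min_{v(\cdot)}\max\Big\{\max_{r\in[t,s]}h(r,x_v(r)),\ H(s,x_v(s))\Big\}.
\label{eq:dpp}
\end{align}
Our last assumption is the following.
\begin{itemize}
\item[(A3)] $H$ is finite and locally Lipschitz on $I\times\R^n$.
\end{itemize}

\begin{lemma}[Regularity of $H$]
\label{lem:reg}
Assumption (A3) holds if $T<\infty$. In a convex problem, $H$ is convex in $x$, and (A3) holds whenever $H$ is finite.
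\end{lemma}
\begin{proof}
In a convex problem, the supremum in (\ref{eq:H}) is jointly convex in $(x,v(\cdot))$. Hence $H(s,\cdot)$ is convex, and it is locally Lipschitz if it is finite. Use (\ref{eq:dpp}) with a fixed $s$ beyond the times considered, or with $s=T$ and $H(T,\cdot)=h(T,\cdot)$ if $T<\infty$. By Gronwall's inequality, two solutions with the same input that start at $(t,x)$ and $(t',x')$ in a compact set differ by $O(|t-t'|+|x-x'|)$ on their common interval up to time $s$. Between $t$ and $t'$, the earlier one moves by $O(|t-t'|)$. These bounds are uniform in the input, and $h$ and $H(s,\cdot)$ are locally Lipschitz.
\end{proof}

For an integrator chain, $H$ is finite if $h$ is bounded above along one trajectory whose input stays in a compact subset of the interior of $\V$. Indeed, any state can be steered onto that trajectory in finite time with an arbitrarily small additional input.

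The function $H$ need not be differentiable. We therefore set
\begin{align}
DH(t,x,u)&=\liminf_{\tau\downarrow0}\ \max_{w\in\W}\frac{H(t+\tau,x+\tau F(t,x,u+w))-H(t,x)}{\tau},\notag\\
U_c(t,x)&=\{u\in\U\mid DH(t,x,u)\le-\alpha H(t,x)\},\qquad\alpha\ge0.
\label{eq:Uc}
\end{align}
Suppose that $H$ is locally the maximum of finitely many $C^1$ functions $H_j$. Then $u\in U_c$ says exactly that $u$ satisfies (\ref{eq:rcbf}) with gain $\alpha$ for every $j$ attaining the maximum, as in the nonsmooth framework of \cite{glotfelter}.

\begin{lemma}[Forward invariance of $\Sset^\circ(t)$]
\label{lem:inv}
Assume (A3). Let a solution of (\ref{eq:sys}) start in $\Sset^\circ(t_1)$ and satisfy $u(t)\in U_c(t,x(t))$ for almost all $t$ with $x(t)\in\Sset^\circ(t)$. Then $H(t,x(t))\le e^{-\alpha(t-t_1)}H(t_1,x(t_1))<0$ for all $t\in[t_1,T)$.
\end{lemma}
\begin{proof}
Both $x(t)$ and $H(t,x(t))$ are locally Lipschitz. At almost every $t$, the derivative of the latter is the limit of the quotient in $DH$ with $w=w(t)$. It is thus at most $-\alpha H$ while $H<0$. Integration gives the bound, which prevents $H$ from reaching zero.
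\end{proof}

Under an admissible law, continuous dependence on initial states extends this invariance to the closure of $\Sset^\circ(t)$. In a convex problem with $\Sset^\circ(t)\ne\emptyset$, that closure is $\Sset(t)$.

The next lemma is the key to feasibility. It shows that an input error causes no first-order increase of $H$ if the remaining authority can undo it immediately afterwards.

\begin{lemma}[Absorption of input errors]
\label{lem:abs}
Assume (A3), fix $(t,x)$, and evaluate $f,g$ there. There are $\bar v\in\V$ and $\tau_k\downarrow0$ such that, for each $\theta\in[0,1]$ and uniformly in $v'\in\V$,
\begin{align}
H\big(t+\theta\tau_k,\ x+\tau_k[\theta f+g(\bar v-(1-\theta)v')]\big)\le H(t,x)+o(\tau_k).
\label{eq:abs}
\end{align}
\end{lemma}
\begin{proof}
Let $v(\cdot)$ be optimal in (\ref{eq:H}). Choose $\tau_k\downarrow0$ so that its means over $[t,t+\tau_k]$ converge to some $\bar v\in\V$. Let $y$ be the solution with constant input $v'$ that starts at the time and state on the left of (\ref{eq:abs}).

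For $s\in[t+\theta\tau_k,t+\tau_k]$, both $y(s)$ and $x_v(s)$ have the form $x+(s-t)f+g\xi+o(\tau_k)$, each with some $\xi=O(\tau_k)$. By (\ref{eq:cstr}), the term $g\xi$ does not affect any $h_i$ to first order. Therefore
\[
h(s,y(s))\le h(s,x_v(s))+o(\tau_k)\le H(t,x)+o(\tau_k).
\]
At $s=t+\tau_k$, both states equal $x+\tau_k(f+g\bar v)+o(\tau_k)$. By (A3) and optimality,
\[
H(s,y(s))\le H(s,x_v(s))+o(\tau_k)\le H(t,x)+o(\tau_k).
\]
All errors are uniform in $v'$. Inserting $y$ in (\ref{eq:dpp}) gives (\ref{eq:abs}).
\end{proof}

\begin{theorem}[Feasibility on the maximal safe set]
\label{thm:main}
Consider (\ref{eq:sys}) and (\ref{eq:cstr}) under (A1)--(A3).
\begin{itemize}
\item[(i)] At every $(t,x)\in I\times\R^n$ there is $u\in\U$ with $DH(t,x,u)\le0$. In particular, $U_c(t,x)$ is nonempty for all $x\in\Sset(t)$ and every gain $\alpha\ge0$.
\item[(ii)] A sample-and-hold controller, whose state-dependent sampling times do not accumulate in $I$, keeps $\Sset^\circ(t)$ forward invariant for all disturbances. If the problem is convex and $\alpha>0$, so does a $C^\infty$ law $u(t,x)\in U_c(t,x)$ defined on $\{H<0\}$.
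\item[(iii)] If $x\notin\Sset(t)$, then for every admissible law and every sample-and-hold controller, some disturbance causes a violation of (\ref{eq:cstr}) from $(t,x)$.
\end{itemize}
Conversely, if $\U,\W$ satisfy (A1) but not (A2), there is a convex problem with $T<\infty$ in which $U_c$ is empty at a point of $\Sset(t_0)$ for every gain.
\end{theorem}

\begin{proof}
Given $(t,x)$, take $\bar v$ and $\tau_k$ from Lemma~\ref{lem:abs} and put $\bar u=\bar v-w_{\bar v}$. By (A1), $\bar u$ satisfies the input constraint.

\subsection{Feasibility for every gain}
The sets $\lambda(\bar v-\V)$ increase with $\lambda\ge0$, and the closure of their union is a convex cone. Its polar cone consists of those $q$ for which $\bar v$ minimizes $q^Tv$ over $\V$. By (A2), $q^T(w-w_{\bar v})\le0$ for all such $q$ and all $w\in\W$. The bipolar theorem shows that $\W-w_{\bar v}$ lies in the cone.

Let $\eta>0$. By compactness of $\W$, there is one $\lambda$ such that each $w\in\W$ has a $v'\in\V$ with
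\[
|\bar u+w-\bar v-\lambda(\bar v-v')|\le\eta.
\]
For $\theta=1/(1+\lambda)$ we have $\theta[\bar v+\lambda(\bar v-v')]=\bar v-(1-\theta)v'$. Let $\ell$ be a local Lipschitz constant of $H$. With $\tau=\theta\tau_k$, (\ref{eq:abs}) gives
\[
H(t+\tau,x+\tau F(t,x,\bar u+w))\le H(t,x)+\ell\|g\|\eta\tau+o(\tau)
\]
uniformly in $w$. Thus $DH(t,x,\bar u)\le\ell\|g\|\eta$. Letting $\eta\downarrow0$ proves (i).

\subsection{Sample-and-hold controller}
Fix $\alpha>0$ and $(t,x)$ with $H(t,x)<0$. Under the constant input $\bar u$, we have $x(t+\tau)=x+\tau F(t,x,\bar u+\bar w)+o(\tau)$ uniformly in the disturbance, where $\bar w\in\W$ is its mean. Since $DH(t,x,\bar u)\le0<-\alpha H(t,x)$, some $\tau\in(0,T-t)$ satisfies
\[
\sup_{w(\cdot)}H(t+\tau,x(t+\tau))<e^{-\alpha\tau}H(t,x),\qquad
\sup_{w(\cdot)}\max_{s\in[t,t+\tau]}H(s,x(s))<0.
\]
By continuous dependence, both inequalities hold with the same pair $(\bar u,\tau)$ on a neighborhood of $(t,x)$. Take a locally finite refinement of this cover of $\{H<0\}$. At each sampling time, use the pair of a member that contains the current point.

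Then $H$ stays negative. Up to any time $T'<T$, the sampled states are bounded and their values of $H$ are bounded away from zero. The sampled points thus lie in a compact subset of $\{H<0\}$, which meets finitely many members. Hence only finitely many samples occur before $T'$.

\subsection{Smooth controller for convex problems}
Let $\partial H$ be the convex subdifferential with respect to $x$, and put
\begin{align}
G(t,x,u)=\max\{p^Tg(t)(u-u')\mid p\in\partial H(t,x),\ u'\in\U\}.
\label{eq:G}
\end{align}
This function is convex in $u$. It is upper semicontinuous in $(t,x)$, because $\partial H$ is locally bounded and has a closed graph.

First, $G(t,x,\bar u)=0$. Indeed, (\ref{eq:abs}) with $\theta=0$ and the subgradient inequality give $p^Tg(\bar v-v')\le0$ for all $p\in\partial H(t,x)$ and $v'\in\V$. By (A1) and (A2) with $q=g^Tp$, the input $\bar u$ minimizes $p^Tgu$ over $\U$ for every such $p$.

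Second, $DH(t,x,u)\le G(t,x,u)$ for all $u\in\U$. Let $w_k$ maximize the quotient in $DH$ at $\tau=\tau_k$, and let $p_k$ be a subgradient at $(t+\tau_k,x+\tau_kF(t,x,u+w_k))$. By the subgradient inequality and (\ref{eq:abs}) with $\theta=1$, the quotient is at most
\[
p_k^Tg\,\big(u-(\bar v-w_k)\big)+o(1).
\]
Here $\bar v-w_k\in\U$, and the cluster points of $p_k$ lie in $\partial H(t,x)$. This proves the inequality.

For $\alpha>0$, every point of $\{H<0\}$ therefore has a neighborhood on which a constant input satisfies $G<-\alpha H$. Combine these inputs by a smooth partition of unity, as in \cite{artstein}. Convexity gives $DH\le G\le-\alpha H$ for the resulting law. Lemma~\ref{lem:inv} completes the proof of (ii).

\subsection{Maximality}
By (A1), the compact convex set $(u+\W)\cap\V$ is nonempty for every $u\in\U$. It depends upper semicontinuously on $u$. For an admissible law, the inclusion $\dot x\in F(t,x,(u(t,x)+\W)\cap\V)$ thus has a solution on $[t,T)$, obtained successively on the continuity intervals of the law. Measurable selection gives a disturbance that produces this solution and satisfies $u+w\in\V$. Against a sample-and-hold controller, a disturbance that is constant between samples achieves $u+w\in\V$ as well. In both cases, (\ref{eq:H}) gives $\sup_sh(s,x(s))\ge H(t,x)>0$.

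\subsection{Necessity of (A2)}
Suppose that (A2) fails at $v$. By compactness of $\W$, there are finitely many linear forms $q_1,\dots,q_N$ that are all minimized over $\V$ at $v$ and have no common maximizer over $\W$. On $I=[0,1)$, take $x_1,x_2\in\R^m$ and
\[
\dot x_1=x_2,\qquad\dot x_2=u+w-v,\qquad h_i=q_i^Tx_1.
\]
Net inputs in $\V$ give $q_i^T\dot x_2\ge0$, so $H(t,x)\ge q_i^T(x_1+(1-t)x_2)$. Also $H(0,0)=0$. For any $u=v'-w'\in\U$, it follows that
\[
DH(0,0,u)\ge\max_i\Big[q_i^T(v'-v)+\max_{w\in\W}q_i^T(w-w')\Big]>0.
\]
Hence $U_c(0,0)$ is empty for every gain.
\end{proof}

In the setting of Theorem~\ref{thm:old}, use coordinates relative to $l(t)$ and restrict the input to $|u-\ddot l|\le a_{\max}+w_{\max}$. Braking to relative rest and staying there minimizes the peaks of $h_{ub}$ and $h_{lb}$ together. Thus $H$ is the maximum of
\begin{align}
\tilde H_j=h_j+\frac{(\dot h_j)_+^2}{2a_{\max}}=\max\{h_j,H_j\},\qquad j\in\{ub,lb\},
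\label{eq:onesided}
\end{align}
which are the one-sided barriers of \cite{breeden21}, and $\Sset(t)=\Sset_c^{res}(t)$. The safe set of Theorem~\ref{thm:old} is therefore retained without condition (\ref{eq:oldgain}). Here both barriers can even be enforced at all times. One of $\dot h_{ub},\dot h_{lb}$ is nonpositive, and its condition holds on $\Sset(t)$ for every input.

We now ask what it costs to enforce finitely many barriers at all times when the order is higher. Let $x_1^{(n)}=u+w$ with $n\ge2$, $|x_1-l(t)|\le L/2$, $|w|\le w_{\max}$ and $|u-l^{(n)}|\le a_{\max}+w_{\max}$. Put
\[
\rho=\frac{w_{\max}}{a_{\max}},\qquad\omega=\Big(\frac{2a_{\max}}{L}\Big)^{1/n}.
\]
Measure $x_1-l$ in units of $L/2$, time in units of $1/\omega$, and both $u-l^{(n)}$ and $w$ in units of $a_{\max}$. This gives
\begin{align}
\dot x=Ax+B(u+w),\qquad|x_1|\le1,\quad|u|\le1+\rho,\quad|w|\le\rho,
\label{eq:chain}
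\end{align}
where $Ax=(x_2,\dots,x_n,0)^T$ and $B=(0,\dots,0,1)^T$. A gain $\alpha$ for (\ref{eq:chain}) corresponds to the physical gain $\omega\alpha$. In these units, (\ref{eq:oldgain}) reads $\alpha\ge2\rho$.

For $T=\infty$, the set $K=\Sset(t)$ consists of the states from which some input $|v|\le1$ maintains $|x_1|\le1$ forever. Such a trajectory stays in $K$, and $K$ depends only on $n$. By Lemma~\ref{lem:reg} and $H(0)=-1$, it is closed and convex with $0$ in its interior. It is also bounded, because the Taylor polynomial of $x_1$ of degree $n-1$ is bounded by $2$ on $[0,1]$. Let $R_n=\max_{x\in K}|x|_\infty\ge1$. From now on, $C$ denotes positive constants that depend only on $n$.

The following lemma identifies a passage along $\partial K$ that nearby safe trajectories must follow closely.

\begin{lemma}[Bottleneck for $n\ge3$]
\label{lem:neck}
For $n\ge3$, there are $\sigma>0$, a solution $x^*\colon[0,\sigma]\to K$ of $\dot x^*=Ax^*+B$ with $|x_1^*|<1$, and a solution $p$ of $\dot p=-A^Tp$, all depending only on $n$, such that
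\begin{align}
\varphi(t):=p(t)^TB\ge\tfrac12,\qquad p(t)^T(x-x^*(t))\ge0\qquad(x\in K,\ t\in[0,\sigma]).
\label{eq:support}
\end{align}
Moreover, let $\varepsilon\in[0,1]$, and let $\dot x=Ax+Bz$ with bounded measurable $z$ and $x(0)=(1-\varepsilon)x^*(0)$. If $x$ stays in $K$ on $[0,t']\subset[0,\sigma]$, then $\psi=p^T(x-x^*)$ satisfies
\begin{align}
\dot\psi=\varphi\,(z-1),\qquad\int_0^{t'}\psi\,dt\le C\varepsilon,\qquad|x_1(t')-x_1^*(t')|\le C\varepsilon.
\label{eq:neck}
\end{align}
\end{lemma}
\begin{proof}
We first find a suitable point on the upper bound. For small $\delta>0$, the function $e^{-\delta^2t^2}$ has $n$-th derivative bounded by $1$. Its state $x^a=(1,0,-2\delta^2,\dots)^T$ at $t=0$ lies in $K$. Its states at $t>0$ have $H<0$ and are interior to $K$. Let
\[
\lambda^*=\max\{\lambda\mid x^a-\lambda B\in K\},\qquad x^b=x^a-\lambda^*B.
\]
Since $n\ge3$, all points of the segment $\{x^a-\lambda B\mid0\le\lambda\le\lambda^*+1\}$ have $x_1=1$, $x_2=0$ and $x_3\le-2\delta^2$. Hence there is $\theta>0$ such that every trajectory from this segment with $|v|\le1$ satisfies $|x_1|\le1$ on $[0,\theta]$.

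Let $K_\theta$ be the set of states that can be steered into $K$ at time $\theta$ with $|v|\le1$, ignoring the state constraint. It is convex, contains $K$, and has $x^a$ in its interior. On the segment it coincides with $K$, so $x^b\in\partial K_\theta$. Thus some $p^b\ne0$ satisfies $(p^b)^T(x-x^b)\ge0$ on $K_\theta$. The inequality is strict at $x^a$, so $(p^b)^TB>0$. Normalize to $(p^b)^TB=1$.

Define $x^*$ and $p$ on $[0,2\sigma]$ by their differential equations and by $x^*(2\sigma)=x^b$, $p(2\sigma)=p^b$. For small $\sigma$, we have $\varphi\ge\frac12$, $2\sigma|\dot\varphi|\le\frac12$, and $|x_1^*|<1$ on $[0,2\sigma)$. Then $x^*$ stays in $K$. Differentiation gives $\dot\psi=\varphi(z-1)$ along any trajectory. From $x\in K$ at time $t$, follow a trajectory in $K$ with $|z|\le1$. Along it, $\psi$ is nonincreasing and $\psi(2\sigma)\ge0$. This proves (\ref{eq:support}) on all of $[0,2\sigma]$.

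Now continue the trajectory in the statement inside $K$ up to time $2\sigma$. We have $x(0)-x^*(0)=O(\varepsilon)$ and $z-1=\dot\psi/\varphi$. Taylor's formula and integration by parts give
\begin{align}
x_1(t)-x_1^*(t)&=O(\varepsilon)+\int_0^t\frac{(t-s)^{n-1}}{(n-1)!\,\varphi(s)}\dot\psi(s)\,ds
=O(\varepsilon)+\int_0^t\kappa_t(s)\psi(s)\,ds,
\label{eq:taylor}\\
\kappa_t(s)&=\frac{(t-s)^{n-2}\,[(n-1)\varphi(s)+(t-s)\dot\varphi(s)]}{(n-1)!\,\varphi(s)^2}.\notag
\end{align}
At $t=2\sigma$, the left side is $x_1(2\sigma)-1\le0$. Both $\psi$ and $\kappa_{2\sigma}$ are nonnegative, and $\kappa_{2\sigma}$ is bounded away from zero on $[0,\sigma]$. Hence $\int_0^\sigma\psi\le C\varepsilon$. As the kernels are bounded, (\ref{eq:taylor}) at $t=t'$ gives the last estimate.
\end{proof}

Consider finitely many $C^1$ functions $H_j(x)$ with safe set $P=\{x\mid|x_1|\le1,\ H_j(x)\le0\ \text{for all }j\}$. We call them \emph{mutually feasible with gain $\alpha$} if, at each $x\in P$, one input $|u|\le1+\rho$ satisfies (\ref{eq:rcbf}) with $\alpha_j=\alpha$ for all $j$. Feasibility with unequal gains implies feasibility with the largest of them. We call the family \emph{$M$-regular} if the gradients are $M$-Lipschitz on $2K$ and
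\begin{align}
\dist(x,P)\le\max_j\,(H_j(x))_+\qquad(x\in2K,\ |x_1|\le1).
\label{eq:eb}
\end{align}
The error bound (\ref{eq:eb}) is our nondegeneracy condition. It also fixes the scale of the $H_j$, to which (\ref{eq:rcbf}) is insensitive. If the $H_j$ are convex with $H_j(0)=-1$, then $\max_jH_j(x)\le\eta$ and $|x_1|\le1$ imply $x\in(1+\eta)P$ for $\eta\ge0$. For bounded $P$, such a family satisfies (\ref{eq:eb}) after scaling.

\begin{theorem}[Sufficient and necessary gains]
\label{thm:gain}
Consider (\ref{eq:chain}).
\begin{itemize}
\item[(i)] For $n\ge2$ and $\varepsilon\in(0,1)$, there is a $0$-regular family of affine functions with $(1-\varepsilon)K\subset P\subset K$ that is mutually feasible with every gain
\begin{align}
\alpha\ge n4^{n-1}\,\frac{R_n+\rho}{\varepsilon}.
\label{eq:upper}
\end{align}
A Lipschitz law on $P$ satisfying all RCBF conditions and the input constraint exists, and every such law keeps $P$ forward invariant.
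\end{itemize}
For $n\ge3$, there is $c_n>0$, depending only on $n$, such that the following hold for $\varepsilon\in[0,1)$.
\begin{itemize}
\item[(ii)] If an $M$-regular family with $(1-\varepsilon)K\subset P\subset K$ is mutually feasible with gain $\alpha$, then
\begin{align}
\varepsilon\,\big[\alpha+(1+\rho)(1+M)\big]\ge c_n\rho.
\label{eq:lower}
\end{align}
\item[(iii)] If an admissible law $u(x)$ with Lipschitz constant $\Lambda$ maintains $|x_1|\le1$ for all initial states in $(1-\varepsilon)K$ and all disturbances, then $\varepsilon(1+\Lambda)\ge c_n\rho^2/(1+\rho)$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), we construct a polytope that is invariant under an Euler step. This device is classical \cite{blanchini}; what is needed here is a bound on the step length. Parts (ii) and (iii) rest on Lemma~\ref{lem:neck} and are trivial for $\rho=0$.

\subsection{Sufficient gain}
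Let $\mathcal B=[-1,1]^n$, $r=1/(n4^{n-1})$ and $\tau=\varepsilon r/(R_n+\rho)\le1$. Write $\Theta(x,v)=x+\tau(Ax+Bv)$.

From $x\in K$, follow a trajectory in $K$ with input in $[-1,1]$, and let $v$ be the mean input on $[0,\tau]$. Since $|\dot x|_\infty\le R_n$, we get $\Theta(x,v)\in K+\frac12R_n\tau^2\mathcal B$. Let $K'\subset K$ be the convex hull of a finite net with $K\subset K'+\frac12R_n\tau^2\mathcal B$. Then each $x\in K'$ has a $|v|\le1$ with
\begin{align}
\Theta(x,v)\in K'+R_n\tau^2\mathcal B.
\label{eq:stepK}
\end{align}

A second polytope absorbs this error. Put $\gamma=1/(n2^{n-1})$ and
\[
y_k=\sum_{j=0}^k\binom kjx_{j+1},\qquad E=\{x\mid|y_k|\le(n-k)\gamma,\ k=0,\dots,n-1\}.
\]
On $E$, we have $|x_1|\le n\gamma\le1$, and the input $v=\sum_{k<n}(-1)^{n-k}\binom nky_k$ satisfies $|v|\le\gamma n2^{n-1}=1$. Since $y_k=(1+d/dt)^kx_1$, this input gives $\dot y_k=y_{k+1}-y_k$ with $y_n=0$. After one Euler step, $|y_k|\le(n-k)\gamma-\tau\gamma$. A perturbation in $\tau r\mathcal B$ changes $y_k$ by at most $2^{n-1}\tau r=\tau\gamma$. Hence
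\begin{align}
\Theta(x,v)+\tau r\mathcal B\subset E\qquad(x\in E).
\label{eq:stepE}
\end{align}

Define the polytopes
\[
Q=(1-\varepsilon)K'+\varepsilon E,\qquad P=Q+\tau[-\rho,\rho]B.
\]
Both lie in $\{|x_1|\le1\}$. By (\ref{eq:stepE}) at $x=0$, the set $\varepsilon E$ contains $\varepsilon\tau r\mathcal B=(R_n+\rho)\tau^2\mathcal B$. Therefore $(1-\varepsilon)K\subset Q\subset P$.

Let $x=q+\tau w'B\in P$ with $q\in Q$ and $|w'|\le\rho$. Combining (\ref{eq:stepK}) and (\ref{eq:stepE}) with weights $1-\varepsilon$ and $\varepsilon$ gives a $|v|\le1$ with $\Theta(q,v)+\rho\tau^2\mathcal B\subset Q$. The input $u=v-w'$ satisfies $|u|\le1+\rho$, and for all $|w|\le\rho$,
\begin{align}
\Theta(x,u+w)=\Theta(q,v)+\tau^2w'AB+\tau wB\in P.
\label{eq:stepP}
\end{align}
Write the facet inequalities of $P$ as $H_j(x)=p_j^Tx-1\le0$. Then (\ref{eq:stepP}) says $H_j+\tau\dot H_j\le0$ for all $j$ and $w$. This is mutual feasibility with gain $1/\tau$, the bound in (\ref{eq:upper}), and hence with all larger gains. After scaling, the family is $0$-regular.

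The conditions are affine in $(x,u)$. Interpolating feasible vertex inputs on a triangulation of $P$, as in \cite{gutman}, thus gives a feasible Lipschitz law. Any such law keeps $P$ invariant by Nagumo's theorem \cite{blanchini}. Extend it to $\R^n$ by projection onto $P$. Theorem~\ref{thm:main}(iii) then gives $P\subset K$.

\subsection{Necessary gain}
It suffices to treat $\varepsilon\le\varepsilon_0$ for a small $\varepsilon_0$ depending only on $n$, since otherwise (\ref{eq:lower}) holds with $c_n\le\varepsilon_0$.

We first construct a trajectory with $w\equiv\rho$. Let $\Omega=P\cap\{|x_1|<1\}$, and let $\Psi(x)$ consist of the vectors $Ax+B(u+\rho)$ with $u$ feasible at $x$. This map is bounded and has a closed graph and nonempty convex values. For $d\in\Psi(x)$, condition (\ref{eq:rcbf}) gives $(H_j(x+\tau d))_+=o(\tau)$ as $\tau\downarrow0$. By (\ref{eq:eb}), $\dist(x+\tau d,\Omega)=o(\tau)$. The viability theorem yields a solution in $\Omega$ from $(1-\varepsilon)x^*(0)$, which can be continued until $|x_1|$ reaches $1$. For small $\varepsilon_0$, (\ref{eq:neck}) excludes this on $[0,\sigma]$.

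Next we show that the RCBF conditions keep this trajectory away from $\partial K$. Let $\Gamma\le C(1+\rho)$ bound the speed of (\ref{eq:chain}) on $K$. With a large constant $C_1$ depending only on $n$, put
\[
\beta=\alpha+C_1(1+\rho)(1+M),\qquad b_j(t)=\nabla H_j(x(t))^TB,\qquad\zeta(t)=\frac{2\rho}{\beta}(1-e^{-\beta t}).
\]
Condition (\ref{eq:rcbf}) covers $w=-\rho$, while the actual disturbance is $+\rho$. Since $H_j\le0$ and $\beta\ge\alpha$, it follows that
\[
\frac{d}{dt}H_j(x(t))\le-\beta H_j(x(t))+2\rho\,b_j(t).
\]
Using $H_j(x(0))\le0$ and $|b_j(s)-b_j(t)|\le M\Gamma|t-s|$, we obtain
\[
H_j(x(t))\le2\rho\int_0^te^{-\beta(t-s)}b_j(s)\,ds\le\zeta(t)b_j(t)+\frac{2\rho M\Gamma}{\beta^2}.
\]
As $\zeta\le2/C_1$, the point $x-\zeta B$ lies in $2K$ for large $C_1$, and its first coordinate is $x_1$. For every $j$,
\[
H_j(x-\zeta B)\le H_j(x)-\zeta b_j+\tfrac12M\zeta^2\le\frac{CM\rho(1+\rho)}{\beta^2}\le\frac{C}{C_1}\,\frac\rho\beta.
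\]
By (\ref{eq:eb}), the same bound holds for the distance from $x-\zeta B$ to $P\subset K$. Then (\ref{eq:support}) gives
\[
\psi(t)\ge\frac{\zeta(t)}2-\frac{C}{C_1}\,\frac\rho\beta.
\]
If $C_1\ge2/\sigma$, then $\zeta\ge\rho/\beta$ on $[\sigma/2,\sigma]$. For large $C_1$, we conclude that $\psi\ge\rho/(4\beta)$ there. Now (\ref{eq:neck}) gives $\sigma\rho/(8\beta)\le C\varepsilon$, which proves (\ref{eq:lower}).

\subsection{Necessary Lipschitz constant}
By Theorem~\ref{thm:main}(iii), all closed-loop trajectories from $(1-\varepsilon)x^*(0)$ stay in $K$. Take $w\equiv\rho$ and put $\chi=1+\rho-u(x)$, so that $\dot\psi=\varphi(2\rho-\chi)$. Let
\[
\Delta=\min\Big\{\frac\sigma2,\ \frac{\rho}{2(1+\Lambda)\Gamma}\Big\}.
\]
Suppose that $\chi(t)\ge\rho$ at some $t\le\sigma/2$. If the disturbance switched to $-\rho$ at that time, we would have $\dot\psi=-\varphi\chi\le-\rho/4$ on $[t,t+\Delta]$, because $|\dot\chi|\le\Lambda\Gamma$. Since $\psi$ must remain nonnegative, $\psi(t)\ge\rho\Delta/4$.

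Along the original trajectory on $[0,\sigma/2]$, the inequality $\psi<\rho\Delta/4$ therefore implies $\chi<\rho$ and $\dot\psi\ge\rho/2$. Hence $\psi\ge\rho\Delta/4$ on $[\sigma/4,\sigma/2]$, and (\ref{eq:neck}) gives $\rho\Delta\le C\varepsilon$. As $\Delta\ge\rho/[C(1+\Lambda)(1+\rho)]$, this proves (iii).
\end{proof}

For $n\ge3$, $w_{\max}\ge a_{\max}$ and $0<\varepsilon<\min\{1,c_n/(4+4M)\}$, the bounds (\ref{eq:upper}) and (\ref{eq:lower}) agree up to a factor that depends only on $n$. Up to that factor, the least physical gain of an $M$-regular family covering $(1-\varepsilon)K$ is
\begin{align}
\frac{\rho\,\omega}{\varepsilon}=\frac{w_{\max}}{\varepsilon}\left(\frac{2}{La_{\max}^{\,n-1}}\right)^{1/n}.
\label{eq:law}
\end{align}
This is the counterpart of (\ref{eq:oldgain}) for higher orders.

Lemma~\ref{lem:neck} also shows that $\Sset^\circ(t)$ cannot in general be replaced by $\Sset(t)$ in Theorem~\ref{thm:main}(ii). With $\varepsilon=0$, every trajectory in $K$ from $x^*(0)$ equals $x^*$ on $[0,\sigma]$, so $u=1-w$ almost everywhere. For $\rho>0$, no state feedback achieves this for both $w\equiv\rho$ and $w\equiv-\rho$.

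\section{Numerical Example}
\label{sec:ex}

All values in this section follow from closed-form expressions. The altitude problem of \cite{spiller} has $L=20$, $\dot l=1$, $w_{\max}=5$, $u\in[-5.13,24.75]$ and $a_{\max}=0.1329$, in SI units. Condition (\ref{eq:oldgain}) requires $\alpha\ge8.6737$, and \cite{spiller} reports infeasible states for $\alpha=2$. The barriers (\ref{eq:onesided}) are feasible on the same set for every $\alpha\ge0$. Theorem~\ref{thm:main} can also use the full net authority $\V=[-0.1329,19.75]$, which gives
\[
H=\max\left\{h_{ub}+\frac{(x_2-1)_+^2}{2\cdot0.1329},\ \ h_{lb}+\frac{(1-x_2)_+^2}{2\cdot19.75}\right\}.
\]
The largest safe relative speed towards the lower bound then rises from $2.3$ to $28.1$\,m/s. The area of the safe set grows by the factor $(1+\sqrt{19.75/0.1329})/2\approx6.6$.

A narrowing corridor lies outside the scope of Theorem~\ref{thm:old}. Let $|u|\le6$, $|w|\le5$ and $|x_1|\le8-4t$ on $[0,T)$ with $T=1.5$, so that $a_{\max}=1$. At $t=0$ and $x=0$, both constraints have $h_j=-8$ and $\dot h_j=4$. Both separately designed barriers $h_j+|\dot h_j|\dot h_j/2$ vanish there. Their conditions demand $u\le-6$ and $u\ge6$, whatever the gains.

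The state is nevertheless safe. If $|x_2|<4-(T-t)$, then $h$ is nondecreasing along every trajectory with $|v|\le1$, and (\ref{eq:H}) becomes
\[
H=\max\{-2,H_+,H_-\},\qquad H_\pm=\pm\big(x_1+(T-t)x_2\big)-\tfrac12(T-t)^2-2.
\]
Thus $H(0,0)=-2$. Since $H_++H_-<-4$, the two opposing barriers are never active together, in agreement with Theorem~\ref{thm:main}(i).

\section{Conclusions}

For matched disturbances and constraints of relative degree at least two, assumptions (A1)--(A3) make the active RCBF conditions feasible on the maximal safe set for every gain. Evaluating the barrier requires an optimal control problem without disturbances, which is convex for linear systems with box constraints. For disturbed chains of three or more integrators between parallel bounds, finitely many regular RCBFs that are all enforced at once cannot cover the maximal safe set exactly. At bounded curvature, covering it up to a factor $1-\varepsilon$ takes a gain of order $1/\varepsilon$, and affine RCBFs attain this order. We have not optimized the number of barriers or the dependence of the constants on $n$.

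\end{document}
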